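# Approximate K-Means++ with Nearly Instance-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Sublinear-time versions of `k-means++` imitate its output distribution by selecting centers among randomly drawn data points. Existing analyses give sufficient conditions on the number of draws. We determine the number of uniform draws needed on *every* dataset in every metric space, up to a factor $\mathcal O((\log\log k)^2)$ and any fixed additive slack in total variation distance. One simple algorithm, which knows nothing about the data, comes within this factor of every selection rule, including rules designed with full knowledge of the dataset. We prove that the order $(\log\log k)^2$ is the best possible for any algorithm, already on the real line. If the draws come from an arbitrary fixed proposal distribution, the best possible factor is $\Theta(\log k)$, and the same algorithm attains it. For data whose balls have $d$-dimensional volume growth, $\Theta(k(\log k)^{2/(d+2)})$ uniform draws are necessary and sufficient.

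## 1 Introduction

K-Means clustering summarizes a dataset by $k$ centers and is usually solved by local search from an initial seeding. The standard seeding is `k-means++` (Arthur and Vassilvitskii, 2007), which repeatedly picks a point with probability proportional to its squared distance from the earlier centers. A direct implementation scans all $n$ points for each center.

Bachem et al. (2016a) showed that most of the data can often be left unread. Their algorithm K-MC² replaces each scan by a Markov chain on uniformly drawn points. With $\mathcal O(\gamma' k\log(k/\epsilon))$ draws, its output is within total variation distance $\epsilon$ of `k-means++`. Here $\gamma'$ measures the most skewed sampling step that any set of centers could produce. They bound $\gamma'$ under distributional assumptions and give a dataset with one outlier on which sublinear time is impossible. This leaves a basic question open: *how much of a given dataset must be read in order to run `k-means++` on it?*

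Why should one algorithm be nearly the best on all datasets? A competitor who knows the dataset can inspect its whole sample and choose early centers to suit the later ones. For general sequential sampling this is a large advantage. Suppose that the data comes in pairs and that we must output a uniform point followed by its partner. By the birthday paradox $\mathcal O(\sqrt n)$ draws suffice, whereas a method that starts with its first draw waits for $\Omega(n)$ more. We show that for `k-means++` the triangle inequality removes almost all of this advantage, and we determine how much remains.

**Our Contributions.** We study algorithms that receive independent draws from the data and must output drawn points.

- We define a statistic $\Gamma$ of a single run of `k-means++`, and give an algorithm, K-RACE, that reproduces the run after about $\Gamma$ draws (Theorem 1).
- We prove a corresponding lower bound on every dataset (Theorem 2). As a result, for any fixed $\delta>0$, if some algorithm has error $\epsilon$ with $N$ uniform draws, then K-RACE has error at most $\epsilon+\delta$ with $\mathcal O(N(\log\log k)^2)$ draws. For arbitrary fixed proposals the factor is $\mathcal O(\log k)$.
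- We prove that no algorithm improves the order of either factor (Theorem 3). In comparison, K-MC² can lose a factor $\Omega(k/\log k)$.
- We find the sample complexity of regular $d$-dimensional data up to constants (Theorem 4).

## 2 Background & Related Work

**K-Means clustering.** Let $\mathcal X$ be a multiset of $n$ points in a metric space with distance $\mathrm d$. We assume that it occupies at least $k\ge2$ distinct locations. The cost of a set of centers $C$ is $\phi_C=\sum_{x\in\mathcal X}\mathrm d(x,C)^2$. The ball $B(x,r)$ consists of the data points within distance $r$ of $x$, counted with multiplicity.

**k-means++ seeding.** The centers $c_1,\dots,c_k$ are drawn in turn from
$$p_1(x)=\frac1n,\qquad p_i(x)=\frac{\mathrm d(x,C_{i-1})^2}{\phi_{C_{i-1}}}\quad(i\ge2),$$
where $C_i=\{c_1,\dots,c_i\}$. The expected cost is within $\mathcal O(\log k)$ of optimal (Arthur and Vassilvitskii, 2007). Reddy (2026) gives the exact Euclidean ratio.

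**Sampling model.** A *proposal* $q$ is a positive probability distribution on the $n$ points that is equal on coincident points. The main case is the uniform proposal. A draw reveals the location of a point $x\sim q$ and the value $q(x)$.

A *selector with budget $N$* sees $N$ independent draws and returns a sequence of $k$ drawn locations. Its *error* is the total variation distance between its output and $(c_1,\dots,c_k)$. For example, K-MC² with chain length $m$ is a selector with budget $1+(k-1)m$. Our benchmark is
$$\epsilon^*(N)=\inf\{\text{error of a selector with budget }N\},$$
where the selector may depend on $\mathcal X$, $q$ and $k$ and may use unlimited computation. The requirement to output drawn points is essential, since otherwise such a selector would need no draws.

For uniform $q$, this benchmark also covers array access. Suppose an algorithm adaptively probes $N$ cells of a uniformly shuffled array, where $k\le N\le n/4$, and reports $k$ indices. It touches at most $2N$ cells, each of which holds a fresh uniform point. By Hoeffding's inequality, $8N$ draws supply that many distinct points except with probability $e^{-N}$. Its error is therefore at least $\epsilon^*(8N)-e^{-N}$.

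**Related work.** The closest work is Bachem et al. (2016a). Later methods read the whole dataset to build better proposals or summaries (Bachem et al., 2016b; Bachem, Lucic, and Krause, 2018; Cohen-Addad et al., 2020; Shah, Agrawal, and Jaiswal, 2026). The clustering cost achievable from uniform samples has been studied under balance or separation assumptions (Huang, Jiang, and Lou, 2023; Carmel and Krauthgamer, 2026). Block and Polyanskiy (2023) study the sample complexity of selecting a single point with a prescribed law. Our benchmark follows the notion of instance optimality (Fagin, Lotem, and Naor, 2003; Afshani, Barbay, and Chan, 2017).

We use several known devices. Makarychev, Reddy, and Shan (2020) run `k-means++` as an exponential race in continuous time. Giving each point one threshold for its accumulated rate is the construction of Sellke (1983). Revealing thresholds through Poisson arrivals is the idea of A* sampling (Maddison, Tarlow, and Minka, 2014) and of the Poisson functional representation (Li and El Gamal, 2018). Our analysis uses local radii in the spirit of Mettu and Plaxton (2003) and ball growing (Leighton and Rao, 1999). The main new results are the lower bound on every dataset and its tightness.

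## 3 $D^2$-sampling with Persistent Marks

Give each point $x$ an independent standard exponential *mark* $\xi_x$. At time $0$, the point with the smallest mark becomes a center. Let $H_0$ be this mark, let $C(t)$ be the set of centers at time $t$, and put
$$H_t(x)=H_0+\int_0^t\mathrm d(x,C(s))^2\,ds .$$
The point $x$ becomes a center when $H_t(x)$ reaches $\xi_x$. We call this process the *race* and write $T$ for the time at which its $k$-th center appears. For the analysis, it keeps running after $T$.

**Lemma 1.** *The first $k$ centers of the race have the law of `k-means++`. There are independent standard exponentials $E_1,\dots,E_k$, independent of the centers, such that*
$$\xi_{c_j}=\sum_{i=1}^jE_i\,p_i(c_j),\qquad T=\sum_{i=2}^k\frac{E_i}{\phi_{C_{i-1}}}.$$

The centers depend on each other in a complicated way. The next lemma constrains them using only the independent marks.

**Lemma 2.** *For all $t>0$ and $y\in\mathcal X$,*
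$$\mathrm d(y,C(t))\le\sqrt{\xi_y/t},\tag{1}$$
$$\sqrt{\xi_x}\le\sqrt{\xi_y}+\sqrt t\,\mathrm d(x,y)\quad\text{for all }x\in C(t).\tag{2}$$

Thus a small mark forces a center nearby, and it prevents nearby points with large marks from being chosen.

## 4 Approximate K-Means++ using K-RACE

The marks can be revealed lazily. Let the draws arrive at the times of a unit-rate Poisson process, and let $\xi_x$ be $q(x)$ times the first arrival time of $x$. These marks are independent standard exponentials. Algorithm 1 runs the race on the first $N$ draws.

**Algorithm 1** K-RACE

```
Require: number of centers k, budget N, draws from q
  a ← 0
  for i = 1, ..., N do
      y_i ← next draw;  a ← a + Exp(1)
      r_i ← a · q(y_i);  w_i ← 1
  for j = 1, ..., k do
      if all w_i = 0 then fill the remaining centers with c_1 and stop
      l ← index minimizing r_i / w_i among those with w_i > 0
      c_j ← y_l;  s ← r_l / w_l
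      for i = 1, ..., N do
          r_i ← r_i − s · w_i;  w_i ← d(y_i, {c_1, ..., c_j})²
  return c_1, ..., c_k
```

The algorithm needs $\mathcal O(Nk)$ distance evaluations, as does K-MC² with the same budget. Unlike K-MC², it keeps every draw available for every later center.

By Lemma 1, the time by which all $k$ centers of the full race have arrived is
$$\Gamma=\max_{j\le k}\ \frac1{q(c_j)}\sum_{i=1}^jE_i\,p_i(c_j).\tag{3}$$

**Theorem 1.** *For every dataset and proposal, K-RACE with budget $N$ has error at most*
$$\mathbb P[\Gamma>N/2]+e^{-N/6}.$$

Theorem 1 and both lemmas are proved in Section A of the Appendix. For uniform $q$, the parameter $\gamma'$ bounds $np_i(x)$ over all points and all histories, so $\Gamma\le\gamma'\sum_iE_i$. In contrast to $\gamma'$, the statistic (3) involves only the history that occurs and the points that are chosen.

## 5 Analysis

**A lower bound on every dataset.** Our main result is that $\Gamma$ governs every selector.

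**Theorem 2.** *There is an absolute constant $A$ such that for every dataset, proposal, $k\ge2$, $N\ge1$ and $0<\delta<1$,*
$$\epsilon^*(N)\ge\mathbb P[\Gamma>KN]-\delta,$$
*where*
$$K=\begin{cases}A\big((\log\log k)^2+\delta^{-5}\big)&\text{if $q$ is uniform,}\\ A\,\delta^{-5}\log k&\text{in general.}\end{cases}$$

Apply Theorem 2 with $\delta/2$, combine it with Theorem 1, and enlarge $A$. This gives the following guarantee.

**Corollary 1.** *For every dataset and proposal, K-RACE with budget at least $KN$ has error at most $\epsilon^*(N)+\delta$.*

The proof of Theorem 2 is in Section B of the Appendix. We construct a property of point sets that is preserved under adding points. A sample of size $N$ rarely has it, so the same holds for the output of a selector. The `k-means++` centers have it whenever $\Gamma$ is large, up to a small exceptional probability.

Two kinds of property suffice: containing enough points of a sparse region, and leaving few balls of a given family empty. For the second kind we need balls that `k-means++` hits more reliably than a sample does. This holds if the ball has at least half of its mass well inside its boundary, and we find such a ball by growing the radius until the mass stops doubling. Once a ball expects about $\log k$ sample points, a union bound handles it. Hence the radius grows for only $\mathcal O(\log\log k)$ steps, and (2) squares this number.

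**The factors are optimal.** The loss from ball growing cannot be avoided by any algorithm.

**Theorem 3.** *There is a constant $c>0$ such that for all sufficiently large $k$ there are a budget $N$ and a finite family of datasets on the real line, with uniform proposals, for which:*

1. *every member has $\epsilon^*(N)\le1/10$;*
2. *every single selector with budget at most $c(\log\log k)^2N$ has error at least $1/3$ on some member, even if it knows the family.*

*If non-uniform proposals are allowed, the same holds with $c\log k$ in place of $c(\log\log k)^2$. In both cases the members have a common size $n$, which can be arbitrarily large compared with $N$.*

The proof is in Section C of the Appendix. The datasets consist of many copies of a small configuration, half of which contain a light extra cluster. Occasionally `k-means++` leaves a copy almost empty, which is strong evidence that the extra cluster is absent. A selector that knows the dataset can imitate this behavior. One that does not would need many more draws to obtain the same evidence.

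## 6 Examples

We illustrate the results on three kinds of data. The comparisons are analytical, and we report no experiments.

**One outlier.** Let $k=2$ and let all points but one coincide. With probability $1-1/n$ the outlier is the second center, and then $\Gamma=E_1+nE_2$ for uniform $q$. Theorem 2 recovers the observation of Bachem et al. (2016a) that $\Omega(n)$ draws are needed.

**Equal clusters.** Put $n/k$ points at each of $k$ locations, so that `k-means++` returns all of them. For uniform $q$, $\Gamma$ is the time by which every location has arrived, and $\mathbb P[\Gamma>s]\le ke^{-s/k}$. K-RACE therefore has error $o(1)$ with $\mathcal O(k\log k)$ draws. The last chain of K-MC² proposes the one remaining location with probability at most $m/k$. Hence K-MC² needs $\Omega(k^2)$ draws even for error $1/2$.

**Regular data.** Fix $d>0$ and $a\ge1$. Call $\mathcal X$ *regular* if
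$$a^{-1}r^d\le\frac{|B(x,r)|}n\le ar^d\qquad\text{for all }x\in\mathcal X\text{ and }(2ak)^{-1/d}\le r\le1 .$$
The standard example is a large i.i.d. sample from a density on $[0,1]^d$ that is bounded above and away from zero.

**Theorem 4.** *Let $q$ be uniform and let $N_k=k(\log k)^{2/(d+2)}$. There are constants $0<b<b'$, depending only on $a$ and $d$, such that the following holds uniformly over regular datasets as $k\to\infty$. Every selector with budget at most $bN_k$ has error $1-o(1)$, and K-RACE with budget at least $b'N_k$ has error $o(1)$.*

The proof is in Section D of the Appendix. On such data, K-RACE is optimal up to a constant factor and uses $o(\log k)$ draws per center.

## 7 Conclusion

The number of uniform draws needed to imitate `k-means++` is governed on every dataset by the statistic $\Gamma$. For any fixed additive slack in the error, K-RACE matches the best selector for the dataset within a factor $\mathcal O((\log\log k)^2)$, and no algorithm guarantees a factor of smaller order.

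These optimality results concern draws rather than distance evaluations. They hold for every budget, but do not tell the user when a budget is sufficient. We have not optimized the dependence on $\delta$.

## A Proof of Theorem 1

*Proof of Lemma 1.* The smallest mark equals $E_1/n$ for a standard exponential $E_1$, and its owner is uniform and independent of $E_1$.

Condition on the race up to the appearance of $c_{i-1}$. By memorylessness and induction, the residuals $\xi_x-H_t(x)$ of the non-centers are independent standard exponentials. Until the next center appears, the residual of $x$ decreases at rate $\mathrm d(x,C_{i-1})^2$. The first residual to vanish therefore belongs to a point with law $p_i$. It vanishes after time $E_i/\phi_{C_{i-1}}$, where $E_i$ is a standard exponential independent of that point and of the past.

During this interval $H_t(x)$ grows by $E_ip_i(x)$. Summing over the intervals gives both formulas. □

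*Proof of Lemma 2.* Once $H_t(y)$ reaches $\xi_y$, it stops growing. So $H_t(y)\le\xi_y$, with equality for centers. Distances to $C(s)$ do not increase with $s$, so $t\,\mathrm d(y,C(t))^2\le H_t(y)$. This gives (1).

Next, $\sqrt{H_t(x)}$ is the norm of the pair $\big(\sqrt{H_0},\,s\mapsto\mathrm d(x,C(s))\big)$ in $\mathbb R\oplus L^2[0,t]$. Since $|\mathrm d(x,C(s))-\mathrm d(y,C(s))|\le\mathrm d(x,y)$, the triangle inequality yields $\sqrt{H_t(x)}\le\sqrt{H_t(y)}+\sqrt t\,\mathrm d(x,y)$. This gives (2). □

*Proof of Theorem 1.* Extend the draws to an infinite sequence with arrival times $a_1<a_2<\cdots$, and run the full race with the resulting marks. A repeated draw of a point is never chosen by Algorithm 1, because the first draw of that point has a smaller residual and the same rate.

If $\Gamma\le a_N$, all $k$ winners of the full race are among the first $N$ draws. By induction on $j$, Algorithm 1 then picks the same winners in the same order. Its error is thus at most $\mathbb P[\Gamma>N/2]+\mathbb P[a_N<N/2]$. A Chernoff bound gives $\mathbb P[a_N<N/2]\le(\sqrt e/2)^N\le e^{-N/6}$. □

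## B Proof of Theorem 2

If $N<k$, then $\epsilon^*(N)=1$, so assume $N\ge k$. Put
$$\eta=\delta/41,\qquad N'=2N+4/\eta,\qquad\lambda_x=N'q(x).$$
Let $S$ be the set of points hit by a Poisson number of draws with mean $N'$. It contains each $x$ independently with probability $1-e^{-\lambda_x}$. By Chebyshev's inequality, there are at least $N$ draws except with probability $4/N'\le\eta$.

A family $\mathcal A$ of sets of locations is *increasing* if it is closed under taking supersets. We say that a point set lies in $\mathcal A$ if its set of locations does. A selector outputs drawn locations, so every increasing $\mathcal A$ satisfies
$$\epsilon^*(N)\ge\mathbb P[C_k\in\mathcal A]-\mathbb P[S\in\mathcal A]-\eta.\tag{4}$$

Call a deterministic time $t>0$ *exposed* if some increasing family $\mathcal A$ satisfies
$$\mathbb P[S\in\mathcal A]\le4\eta\qquad\text{and}\qquad\mathbb P[T>t,\ C(t)\notin\mathcal A]\le32\eta .$$
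In particular, $t$ is exposed if $\mathbb P[T>t]\le\eta$, as the empty family shows.

Given $t$, let $\rho_x=\eta^{-1}\sqrt{\lambda_x/t}$. Call $x$ *sparse* if $\lambda_x|B(x,\rho_x)|<\eta^3$, and *dense* otherwise. Let $U_t$ be the set of sparse points. Membership in $U_t$ depends only on location.

### B.1 Sparse points

**Lemma 3.** *If $t$ is not exposed, then $\mathbb P[S\cap U_t\ne\emptyset]\le\eta$.*

*Proof.* It suffices to show that $w=\sum_{x\in U_t}\lambda_x$ is at most $\eta$. Suppose not, and let $\mu=w/\eta^2>1/\eta$.

Call $x\in U_t$ *early* if $\xi_x\le\lambda_x/\eta^2$. Sparse points have $\lambda_x/\eta^2<\eta$. So the number of early points has mean at least $3\mu/4$ and variance at most $\mu$. It is at least $\mu/2$ except with probability $16/\mu\le16\eta$.

Suppose that $x$ is early and $x\notin C(t)$. By (1), there is a center $y\ne x$ in $B(x,\rho_x)$. Applying (2) to this center gives $\xi_y\le4\lambda_x/\eta^2$. By independence of the marks,
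$$\mathbb P[x\text{ is early},\ x\notin C(t)]\le\frac{\lambda_x}{\eta^2}\cdot\frac{4\lambda_x}{\eta^2}\,|B(x,\rho_x)|\le4\eta\,\frac{\lambda_x}{\eta^2}.$$
The expected number of such points is at most $4\eta\mu$. By Markov's inequality, there are at most $\mu/4$ of them except with probability $16\eta$.

Let $\mathcal A$ consist of the sets with at least $\mu/4$ locations in $U_t$. Centers occupy distinct locations, so $\mathbb P[C(t)\notin\mathcal A]\le32\eta$. Markov's inequality also gives $\mathbb P[S\in\mathcal A]\le4w/\mu=4\eta^2$. Hence $t$ is exposed, a contradiction. □

### B.2 Dense points

**Lemma 4.** *There is a number $K_0$ such that, if $t$ is not exposed, then with probability at least $1-2\eta$ every dense $x\in C(t)$ has $\xi_x\le K_0\lambda_x$. One can take $K_0=\mathcal O((\log\log k)^2+\eta^{-4})$ for uniform $q$, and $K_0=\mathcal O(\eta^{-3}\log(k/\eta))$ in general.*

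*Proof for uniform $q$.* Write $\lambda$ for the common value of $\lambda_x$. Measure distances in units of $\sqrt{\lambda/t}$ and marks in units of $\lambda$, and put $\nu(B)=\lambda|B|$. In these units, (1) and (2) hold with the factors of $t$ removed. Moreover,
$$\mathbb P[\text{all marks in }B\text{ exceed }u]=e^{-u\nu(B)},\qquad\mathbb P[S\cap B=\emptyset]=e^{-\nu(B)}.$$

Define
$$v_j=2^j\eta^3,\qquad h_j=\sqrt{2+\ln(1/\eta)/v_j},\qquad r_0=1/\eta,\qquad r_{j+1}=r_j+h_j.$$
Let $J$ be the least index with $v_J\ge\ln(k/\eta)$, and let $r=r_J$. Since $\sum_jv_j^{-1/2}\le4\eta^{-3/2}$, we have
$$r\le\eta^{-1}+\sqrt2\,J+4\eta^{-3/2}\sqrt{\ln(1/\eta)}.$$
Hence $r^2=\mathcal O((\log\log k)^2+\eta^{-4})$.

A dense point satisfies $\nu(B(x,r_0))\ge v_0$. Call it *heavy* if $\nu(B(x,r))\ge v_J$, and *moderate* otherwise.

*Heavy points.* Choose a maximal disjoint family of balls $B(z,r+1)$ with $z$ heavy. Each inner ball $B(z,r)$ contains a mark at most $1$, except with probability $e^{-v_J}\le\eta/k$. When it does, (1) places a center of $C(t)$ in $B(z,r+1)$. If the family had at least $k$ members, we would have $\mathbb P[T>t]\le\eta$, and $t$ would be exposed.

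So the family has fewer than $k$ members. With probability at least $1-\eta$, all inner balls contain a mark at most $1$. By maximality, every heavy point is then within distance $3r+2$ of such a mark.

*Moderate points.* For each moderate $x$ there is an index $j<J$ with
$$\nu(B(x,r_j))\ge v_j\qquad\text{and}\qquad\nu(B(x,r_{j+1}))<2v_j.$$
Put $B_x=B(x,r_{j+1})$. If $C(t)$ misses $B_x$, then by (1) all marks in $B(x,r_j)$ exceed $h_j^2$. Therefore
$$\mathbb P[C(t)\cap B_x=\emptyset]\le e^{-h_j^2v_j}=\eta e^{-2v_j}\le\eta\,\mathbb P[S\cap B_x=\emptyset].\tag{5}$$

Choose a maximal disjoint family $\{B_z\}$ of these balls and let $\sigma=\sum_ze^{-\nu(B_z)}$. We claim that $\sigma\le1/\eta$. Otherwise, let $\mathcal A$ consist of the sets that miss at most $\sigma/2$ of the chosen balls. The set $S$ misses them independently and misses $\sigma$ of them on average, so $\mathbb P[S\in\mathcal A]\le4/\sigma\le4\eta$. By (5) and Markov's inequality, $\mathbb P[C(t)\notin\mathcal A]\le2\eta$. Thus $t$ would be exposed, which proves the claim.

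Let $u=1+2\eta^{-3}\ln(1/\eta)$. Since $\nu(B_z)\ge\eta^3$,
$$\sum_ze^{-u\nu(B_z)}\le\eta^2\sigma\le\eta .$$
So with probability at least $1-\eta$, every chosen ball contains a mark at most $u$. By maximality, every moderate point is then within distance $3r$ of such a mark.

On the intersection of the two events, (2) shows that every dense center has mark at most $K_0=(\sqrt u+3r+2)^2$. □

*Proof for general $q$.* We use the original units. Go through the dense points in order of increasing $\rho_z$. Choose $z$ if $B(z,2\rho_z)$ is disjoint from the corresponding balls of all points chosen before. For each dense $x$, some chosen $z$ then has $\lambda_z\le\lambda_x$ and $B(z,\rho_z)\subseteq B(x,5\rho_x)$. Since $z$ is dense,
$$\mathbb P[\text{all marks in }B(z,\rho_z)\text{ exceed }u\lambda_z/\eta^2]\le e^{-u\eta}.\tag{6}$$

Take $u=1$. Each chosen $z$ independently has a mark at most $\lambda_z/\eta^2$ in $B(z,\rho_z)$ with probability at least $\eta/2$. By (1), each such success places a center in $B(z,2\rho_z)$. If at least $8k/\eta^2$ points were chosen, the expected number of successes would be at least $4k/\eta$. Chebyshev's inequality would give $\mathbb P[T>t]\le\eta$, and $t$ would be exposed.

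Hence fewer than $8k/\eta^2$ points are chosen. Take $u=\eta^{-1}\ln(8k/\eta^3)$ in (6). With probability at least $1-\eta$, every chosen $B(z,\rho_z)$ contains a mark at most $u\lambda_z/\eta^2$. Now (2) gives the claim with $K_0=(\sqrt u+5)^2/\eta^2$. □

### B.3 Completing the proof

Let $t^*\in[0,\infty]$ be the infimum of the exposed times. By Lemma 1, $T$ has a continuous distribution on $(0,\infty)$. We can therefore choose a non-exposed $t_1<t^*$ and an exposed $t_2\ge t^*$ with $\mathbb P[t_1<T\le t_2]\le\eta$. Let $\mathcal A_2$ be a family that exposes $t_2$. If $t^*=0$, use $t_1=0$ and $U_0=\emptyset$. If $t^*=\infty$, use $t_2=\infty$ and $\mathcal A_2=\emptyset$.

Let $\mathcal A$ consist of the sets that meet $U_{t_1}$ or lie in $\mathcal A_2$. This family is increasing, and Lemma 3 gives $\mathbb P[S\in\mathcal A]\le5\eta$.

Suppose that $\Gamma>K_0N'$ and $C_k\notin\mathcal A$. The first condition says that some $x\in C_k$ has $\xi_x>K_0\lambda_x$. There are three cases.

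- If $T\le t_1$, then $x\in C(t_1)$ and $x\notin U_{t_1}$. By Lemma 4, this has probability at most $2\eta$.
- The case $t_1<T\le t_2$ has probability at most $\eta$.
- If $T>t_2$, then $C(t_2)\subseteq C_k$, so $C(t_2)\notin\mathcal A_2$. This has probability at most $32\eta$.

Thus $\mathbb P[C_k\in\mathcal A]\ge\mathbb P[\Gamma>K_0N']-35\eta$, and (4) yields
$$\epsilon^*(N)\ge\mathbb P[\Gamma>K_0N']-41\eta .$$
Finally, $N\ge k$ implies $(\log\log k)^2=\mathcal O(N)$. Hence $K_0N'\le KN$ in both cases when $A$ is large enough. □

## C Proof of Theorem 3

An *atom of weight $w$* consists of $zw$ coincident points. All weights below are rational, and $z$ is any common multiple of their denominators. The choice of $z$ affects neither the law of the seeded locations nor that of the drawn locations, so $n$ can be arbitrarily large. All asymptotics are as $k\to\infty$.

### C.1 A family with hidden atoms

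A *gadget* is a set of at most $\ln k$ atoms at positions in $(0,\ell]$, one of which is called *optional*. The cost of an atom is its weight times its squared position. We require that the optional atom has cost $10$ and that the other atoms have total cost $G\in[1,(\ln k)/20]$.

Let $\omega$ be the total weight of the gadget. Add an *anchor* of weight $W=k^3\lceil\omega\rceil$ at position $0$. Place $M\le k$ copies on the line with consecutive anchors $3\ell$ apart, where the even number $M$ is fixed below. For $I\subset\{1,\dots,M\}$ with $|I|=M/2$, the dataset $\mathcal X_I$ keeps the optional atom only in the copies indexed by $I$. Our proposals will give each atom that is present a probability that does not depend on $I$.

Suppose that the current centers are some but not all of the anchors. In a copy without a center, each atom is at most twice as far from the centers as its anchor. The other copies have total cost at most $M\omega\ell^2$, while an unchosen anchor has cost at least $W\ell^2$. So the next center is an anchor except with probability $(M+4)\omega/W$. The same bound holds for the first center. Hence the first $M$ centers are the anchors with probability $1-o(1)$.

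We condition on this event and generate the remaining centers by a race started from the anchors. In this race $H_0=0$, anchors have mark $0$, and an atom of weight $w$ has an exponential mark of rate $w$. The arguments for Lemmas 1 and 2 apply unchanged. The copies evolve independently, because every atom is closer to its own anchor than to any other copy. Let $T$ again be the time at which there are $k$ centers.

Let $g(t)$ be the expected number of centers in a copy at time $t$, averaged over the two types of copy. Let $M$ be the largest even integer with $Mg(1)\le k$. Since $1\le g\le1+\ln k$, we have $M\ge k/(2\ln k)$ and $Mg(1)=k-\mathcal O(\log k)$.

**Lemma 5.** *With probability $1-o(1)$, we have $1/2<T\le2$. Moreover, suppose that a selector's expected number of draws at optional atoms is at most $M/10$. Then, for large $k$, it has error at least $1/3$ on some $\mathcal X_I$.*

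*Proof.* Call a copy *bare* if it has no center other than its anchor. At time $t$, this has probability $e^{-tG}$ for copies outside $I$ and $e^{-t(G+10)}$ for copies in $I$.

A copy outside $I$ stops being bare during $(1/2,1]$ with probability at least $e^{-G}/2$, and the same bound holds for $(1,2]$. So both $g(1)-g(1/2)$ and $g(2)-g(1)$ are at least $k^{-1/20}/4$. The total number of centers at a fixed time has standard deviation $\mathcal O(\sqrt M\log k)$. Chebyshev's inequality gives the first claim.

The empirical distribution function of $s$ independent copies of a random variable is uniformly within $\alpha$ of the true one, except with probability $2e^{-2s\alpha^2}$ (Massart, 1990). Apply this to the times at which the copies of each type stop being bare, with $\alpha=M^{-1/3}$. Note that $M^{-1/3}=o(e^{-2(G+10)})$. So with probability $1-o(1)$ there are bare copies at time $T$, and at most a fraction $(1+o(1))e^{-5}$ of them lie in $I$.

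For any output, let $f_I\in[0,1]$ be the fraction of its bare copies that lie in $I$, with $f_I=1$ if there are none. We have shown that $\mathbb E f_I\le0.01$ under `k-means++`, for every $I$ and large $k$.

Now choose $I$ uniformly and run the selector. Let $V$ be the set of copies whose optional atom was drawn. The draws have the same likelihood under every $I\supseteq V$. Given the draws and the selector's own randomness, each copy therefore lies in $I$ with probability at least
$$\frac{M/2-|V|}{M-|V|}\ge\frac12-\frac{|V|}M .$$
Hence $\mathbb E f_I\ge1/2-1/10$. For some $I$, the two expectations of $f_I$ differ by at least $0.39$. □

For part 1 of the theorem, we will couple $C(2)$ with a sample of Poisson size with mean $Z\to\infty$, so that the sample contains $C(2)$ with probability $1-o(1)$. This suffices. By Lemma 5, the seeding is then contained in $N=\lceil2Z\rceil$ draws with probability $1-o(1)$. A selector that knows $I$ can generate the seeding from its conditional law given the draws, and output it whenever all its locations were drawn. Thus $\epsilon^*(N)=o(1)$.

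### C.2 Uniform proposals

Let $R=\lfloor\log_2((\ln k)/240)\rfloor$. For $j=0,\dots,R$, put atom $j$ at position $R+1-j$. Atom $j\ge1$ has weight $2^j$. Atom $0$ is optional and has weight $\theta=10/(R+1)^2$, which is at most $1/80$ for large $k$. Since $\sum_{l\ge1}l^22^{1-l}=12$, we have $1\le G\le12\cdot2^R\le(\ln k)/20$.

Let $Z$ be $80$ times the total weight of $\mathcal X_I$. The Poisson sample misses each atom of weight $w$ independently with probability $e^{-80w}$. It contains all anchors with probability $1-o(1)$.

Fix a copy and define two decreasing sequences of events:

- $F_j$: no atom with index at most $j$ belongs to $C(2)$;
- $F'_j$: the sample misses some atom with index at least $j$.

We show that $\mathbb P[F'_j]\le\mathbb P[F_j]$ for every index $j$ present in the copy.

Let $j\ge1$, and regard the anchor as atom $R+1$. Suppose that $\xi_{j+1}\le1$ and that $\xi_i>6(j+1-i)^2$ for all $i\le j$. Since $(1+\sqrt2)^2<6$, inequality (2) implies $F_j$. Therefore
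$$\mathbb P[F_j]\ge\tfrac12\exp\Big(-6\sum_{i=0}^j2^i(j+1-i)^2\Big)\ge\tfrac12e^{-72\cdot2^j}\ge2e^{-80\cdot2^j}\ge\mathbb P[F'_j].$$

For $j=0$, inequality (2) gives
$$1-\mathbb P[F_0]\le\mathbb P[\xi_0\le2\xi_1+4]\le5\theta .$$
On the other hand, $1-\mathbb P[F'_0]\ge(1-e^{-80\theta})/2\ge20\theta$.

Thus the largest $j$ for which $F'_j$ holds is stochastically dominated by the largest $j$ for which $F_j$ holds, where each is $-1$ if there is none. Couple the sample and the race so that these two indices are ordered. Then no missed atom belongs to $C(2)$. Doing so independently in all copies proves part 1 with $N=\lceil2Z\rceil$.

A budget $\tilde N$ gives $40\theta M\tilde N/Z$ draws at optional atoms in expectation. Lemma 5 applies whenever $\tilde N\le Z/(400\theta)=Z(R+1)^2/4000$. Since $R=\Theta(\log\log k)$, part 2 follows.

### C.3 General proposals

Let $G=\lfloor(\ln k)/20\rfloor$. The gadget has an atom of weight $G$ at position $1$, and an optional atom of weight $10/(1+1/G)^2$ at position $1+1/G$. By (2), the optional atom belongs to $C(2)$ with probability at most $10(2/G+4/G^2)\le30/G$.

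Give each optional atom the score $60/G$, and give every other atom, including the anchors, the score $2\ln k$. Let $Z$ be the total score. The proposal picks an atom with probability proportional to its score, and then a uniform point of that atom.

The Poisson sample contains all $2M$ non-optional atoms except with probability $2/k$. It contains each optional atom independently with probability $1-e^{-60/G}\ge30/G$. This gives the required coupling and proves part 1.

A budget $\tilde N$ gives $30M\tilde N/(GZ)$ draws at optional atoms in expectation. Lemma 5 applies whenever $\tilde N\le ZG/300$, which proves part 2. □

## D Proof of Theorem 4

Constants may depend on $a$ and $d$. An *$s$-net* is a maximal set of data points with pairwise distances greater than $s$. Every data point is within distance $s$ of it.

*The time scale.* Let $s_0=(2ak)^{-1/d}$. Any $k$ balls of radius $s_0$ around data points contain at most $n/2$ points, so $\phi_{C_i}\ge ns_0^2/2$ for all $i\le k$. By Lemma 1, $T\le t_+=4k/(ns_0^2)$ with probability $1-o(1)$.

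Let $s_1=(2a/k)^{1/d}$. A $2s_1$-net has at most $k/2$ points, so it partitions $\mathcal X$ into at most $k/2$ cells of diameter at most $4s_1$. Centers that are not the first in their cell appear at total rate at most $16ns_1^2$. Their number at time $t_-=k/(64ns_1^2)$ is dominated by a Poisson variable with mean $k/4$. Hence $T>t_-$ with probability $1-o(1)$. Both $t_-$ and $t_+$ are $\Theta(k^{1+2/d}/n)$.

*Small marks are everywhere.* For $t\in\{t_-,t_+\}$, define $r$ by $tnr^{d+2}=2a\ln k$. Then
$$r=\Theta\big(k^{-1/d}(\log k)^{1/(d+2)}\big).$$
For large $k$, a $2r$-net has at most $k$ points. The ball of radius $r$ around each of them contains a mark at most $tr^2$, except with probability $\exp(-tnr^{d+2}/a)=k^{-2}$. So with probability $1-o(1)$, every data point is within distance $3r$ of such a mark.

*Upper bound.* Take $t=t_+$. By (2), with probability $1-o(1)$ every center in $C_k$ has mark at most $16tr^2$. Then $\Gamma\le16ntr^2=\mathcal O(N_k)$, and Theorem 1 applies.

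*Lower bound.* Take $t=t_-$. By (1), with probability $1-o(1)$ the set $C_k$ meets $B(x,4r)$ for every $x\in\mathcal X$.

An $8r$-net has at least $1/(a(8r)^d)=k^{1-o(1)}$ points. The balls of radius $4r$ around them are disjoint, and each holds a fraction $\mathcal O((\log k)^{d/(d+2)}/k)$ of the data. For small enough $b$, a sample of Poisson size with mean $2bN_k$ misses each of them independently with probability at least $k^{-1/2}$.

With probability $1-o(1)$, this sample has at least $bN_k$ draws and misses one of the balls. The output of any selector with budget at most $bN_k$ then misses that ball too, so its error is $1-o(1)$. □
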